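# The cost of nonnegativity in the LAROS problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex formulation of the LAROS problem minimizes $\|X\|_*+\theta\|X\|_1$ to find a feature in nonnegative data, but it does not require $X\ge0$. We determine how much this constraint can change the optimal value. For $m\times n$ data with $m\le n$, the worst-case ratio is $\max\{1,\min\{\theta^{-1/3},m^{1/5},(\theta^2mn)^{1/4}\}\}$ up to absolute constants. This is also the largest factor by which erasing data can increase the apparent strength of the best feature. The extremal examples are bitmaps built from Hankel matrices over finite fields. We also show that, for data of arbitrary sign, the worst-case cost of requiring rank one is $m^{1/4}$ up to a factor $O(\sqrt{\log m})$.

## 1 Introduction

A collection of grayscale images can be stored as a matrix $A\in\mathbb R_+^{m\times n}$, with one row per pixel and one column per image. A feature shared by many images then appears as a large approximately rank-one submatrix (LAROS). To locate it, Doan and Vavasis [3] introduced the problem
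$$
f(A)=\min\big\{\|X\|_\theta:=\|X\|_*+\theta\|X\|_1\ :\ \langle A,X\rangle=1\big\},\tag{1}
$$
where $\theta>0$, $\|X\|_*$ is the nuclear norm and $\|X\|_1=\sum_{ij}|X_{ij}|$. The reciprocal $1/f(A)$ is the dual norm $\|A\|_\theta^*$. It plays the role of a largest singular value and measures the strength of the feature. Doan, Toh and Vavasis [2] solve (1) with a proximal point algorithm, erase the block they have found, and repeat.

This procedure raises two questions. First, the intended solution is nonnegative, and the conic model of [2] could accommodate the constraint $X\ge0$. How much does it matter that (1) omits it? Second, erasing entries of a nonnegative matrix never increases its largest singular value. By how much can it increase $\|A\|_\theta^*$?

It is shown in [3, Theorems 2 and 3] that the sign constraint costs nothing when $\theta>1$, or when $\theta$ is below a data-dependent multiple of $(mn)^{-1/2}$. It is also noted there that nonnegativity can fail in between. We know of no earlier estimate for this intermediate range. Drusvyatskiy et al. [4] study the faces of the unit ball of $\|\cdot\|_\theta$, and Richard et al. [8] compare such sums of norms statistically with atomic norms. The nonnegative nuclear norm of Fawzi and Parrilo [5] concerns a different problem, the decomposition of a given matrix into nonnegative rank-one terms.

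We answer both questions for all $m$, $n$ and $\theta$, up to an absolute constant. We also bound the cost of the stronger requirement that $X$ have rank one. Sections 2 and 3 contain the upper bounds, and Section 4 contains the examples.

After transposing if necessary, we assume $m\le n$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_\infty$ for the largest absolute entry. The symbols $|X|$ and $\le$ are entrywise, and $\preceq$ is the semidefinite order. The Hadamard product is $\circ$, and $E$ is a matrix of ones.

### Sign Constraints and Erasures

Let $f_+(A)$ be the optimal value of (1) with the added constraint $X\ge0$. The next lemma shows that our two questions are the same.

**Lemma 1.** *If $A\ge0$ is nonzero, then $f_+(A)=\sup\{f(B):B\ge A\}$.*

**Proof.** The infimum of $\langle B,X\rangle$ over $B\ge A$ is $\langle A,X\rangle$ if $X\ge0$ and $-\infty$ otherwise. The unit ball is compact, so the minimax theorem [9, Corollary 37.3.2] gives
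$$
\frac1{f_+(A)}=\max_{\|X\|_\theta\le1}\ \inf_{B\ge A}\langle B,X\rangle=\inf_{B\ge A}\|B\|_\theta^*.\qquad\square
$$

We can therefore define, with suprema over nonzero $m\times n$ matrices,
$$
\kappa(m,n,\theta)=\sup_{A\ge0}\frac{f_+(A)}{f(A)}=\sup_{0\le A\le B}\frac{\|A\|_\theta^*}{\|B\|_\theta^*}.
$$
Our main result is the following.

**Theorem 1.** *For $m\le n$ and $\theta>0$, let*
$$
\Phi=\max\Big\{1,\ \min\big\{\theta^{-1/3},\ m^{1/5},\ (\theta^2mn)^{1/4}\big\}\Big\}.
$$
*Then $\Phi/16\le\kappa(m,n,\theta)\le3\Phi$. The lower bound holds even when $A$ and $B$ are restricted to zero-one matrices.*

In particular, the worst case over $\theta$ has order $m^{1/5}$ and occurs at $\theta=m^{-3/5}$. For fixed $\theta\le1$, the worst case over all dimensions has order $\theta^{-1/3}$.

We will bound dual norms with the easy half of [3, Proposition 4]:
$$
\|Y+Z\|_\theta^*\le\max\{\|Y\|_2,\ \theta^{-1}\|Z\|_\infty\}.\tag{2}
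$$

## 2 Nonnegative Majorants

Replacing $X$ by $|X|$ preserves the $l_1$-norm but can greatly increase the nuclear norm. We instead construct a matrix above $|X|$ for which the two norms share the loss.

**Proposition 1.** *For every $X\in\mathbb R^{m\times n}$ there is $Y\ge|X|$ with $\|Y\|_\theta\le3\Phi\|X\|_\theta$.*

**Remark 1.** The matrix $Y$ is computed from one singular value decomposition of $X$ and does not depend on $A$. If $X$ solves (1) and $A\ge0$, then $\langle A,Y\rangle\ge1$. Hence $Y/\langle A,Y\rangle$ is nonnegative and feasible, with objective value at most $3\Phi f(A)$. This gives the upper bound in Theorem 1.

**Proof.** Put $t=\Phi\ge1$ and scale $X$ so that $\|X\|_*=1$. Let $X=U\Sigma V^T$ be a singular value decomposition, and let $x_i$ and $y_j$ be the rows of $U\Sigma^{1/2}$ and $V\Sigma^{1/2}$. Set $r_i=\|x_i\|$ and $s_j=\|y_j\|$. Then
$$
X_{ij}=\langle x_i,y_j\rangle,\qquad |X_{ij}|\le r_is_j,\qquad\|r\|=\|s\|=1.
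$$
With the convention $0/0=0$, define
$$
S_{ij}=\frac{X_{ij}^2}{r_is_j}=\Big\langle\frac{x_i\otimes x_i}{r_i},\frac{y_j\otimes y_j}{s_j}\Big\rangle .
$$
This writes $S$ as a product of two matrices of Frobenius norm one, so $\|S\|_*\le1$. Since $0\le S\le|X|$, we obtain $\|S\|_\theta\le\|X\|_\theta$.

Let $R_{ij}=|X_{ij}|$ if $|X_{ij}|<r_is_j/t$, and let $R_{ij}=0$ otherwise. Then
$$
|X|\le tS+R,\qquad R_{ij}^2\le r_is_j|X_{ij}|/t.\tag{3}
$$
It suffices to find $R'\ge R$ with $\|R'\|_\theta\le2t\|X\|_\theta$, for then $Y=tS+R'$ works. By the definition of $\Phi$, one of the three cases below occurs. We use the fact that the nuclear norm is at most the sum of the Euclidean norms of the rows, and likewise of the columns.

*Case 1: $t\ge\theta^{-1/3}$.* Take $R'=R$. Write $R=R_1+R_2$, where $R_1$ keeps the entries with $s_j\le r_i$. By (3) and the Cauchy–Schwarz inequality,
$$
\|R_1\|_*\le\sum_i r_i\Big(\frac1t\sum_j|X_{ij}|\Big)^{1/2}\le\big(\|X\|_1/t\big)^{1/2}.
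$$
Summing over columns gives the same bound for $R_2$. Since $1/t\le t^2\theta$,
$$
\|R\|_*\le2t\big(\theta\|X\|_1\big)^{1/2}\le t\big(1+\theta\|X\|_1\big)=t\|X\|_\theta .
$$
Adding $\theta\|R\|_1\le\|X\|_\theta$ gives the required bound.

*Case 2: $t\ge(\theta^2mn)^{1/4}$.* Take $R'=rs^T/t$. Then
$$
\|R'\|_\theta\le(1+\theta\sqrt{mn})/t\le2t\le2t\|X\|_\theta .
$$

*Case 3: $t\ge m^{1/5}$.* We choose between the two previous constructions column by column. Let
$$
c_j=\sum_i|X_{ij}|,\qquad J=\{j:c_j\ge\sqrt m\,s_j/t^2\}.
$$
Set $R'_{ij}=r_is_j/t$ for $j\in J$ and $R'_{ij}=R_{ij}$ for $j\notin J$. Since $\|r\|_1\le\sqrt m$, column $j$ of $R'$ has $l_1$-norm at most $tc_j$ in both cases. Thus $\|R'\|_1\le t\|X\|_1$.

The columns in $J$ form a matrix of nuclear norm at most $1/t$. By (3), the remaining columns form a matrix of nuclear norm at most
$$
\sum_i\Big(\frac{r_i}t\sum_{j\notin J}s_j|X_{ij}|\Big)^{1/2}
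\le\|r\|_1^{1/2}\Big(\frac1t\sum_{j\notin J}s_jc_j\Big)^{1/2}
\le\Big(\frac m{t^3}\Big)^{1/2}\le t.
$$
Hence $\|R'\|_*\le2t$, and $\|R'\|_\theta\le2t\|X\|_\theta$. $\square$

## 3 Rank-One Feasible Solutions

Let $f_1(A)$ be the optimal value of (1) over matrices of rank one. If $A\ge0$, replacing $uv^T$ by $|u||v|^T$ and rescaling shows that
$$
f(A)\le f_+(A)\le f_1(A).
$$
Theorem 1 therefore implies that the relaxation gap $f_1(A)/f(A)$ can be polynomially large for zero-one data. We now bound this gap from above.

**Theorem 2.** *Let $A\in\mathbb R^{m\times n}$ be nonzero.*

*(i) For every $\theta>0$, $f_1(A)\le(1+2m^{1/4})f(A)$.*

*(ii) If $A\ge0$ and $\theta\le1$, then $f_1(A)\le5\theta^{-3/8}f(A)$.*

**Remark 2.** The exponent $1/4$ is optimal for data of arbitrary sign (Proposition 3). For nonnegative data we have not determined the exact order of the rank-one gap. Our results place its exponent between $1/5$ and $1/4$ in $m$, and between $1/3$ and $3/8$ in $1/\theta$.

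Both parts combine entrywise and spectral thresholding. In this they resemble the $n^{-1/3}$-approximation of Chan et al. [1] for sparse principal components, which compares truncated columns with a truncated eigenvector. Part (ii) also uses a matrix form of the Hardy–Littlewood majorant argument for even exponents.

Let $p_\mu(a)=\operatorname{sgn}(a)\circ\max\{|a|-\mu,0\}$ be the proximal mapping of $\mu\|\cdot\|_1$.

**Lemma 2.** *If $a^Tv\le\|v\|+\mu\|v\|_1$ for all $v$, then $\|p_\mu(a)\|\le1$.*

**Proof.** For $v=p_\mu(a)$ we have $a^Tv=\|v\|^2+\mu\|v\|_1$. $\square$

**Proof of Theorem 2.** Scale $A$ so that $f_1(A)=1$. Then
$$
u^TAv\le\|u\|\|v\|+\theta\|u\|_1\|v\|_1\qquad\text{for all }u,v,\tag{4}
$$
and we must bound $\|A\|_\theta^*$. Put $D=p_\theta(A)$. Taking $u$ or $v$ to be a coordinate vector and applying Lemma 2, we see that every row and column of $D$ has Euclidean norm at most one.

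(i) Let $g=m^{1/4}$. Let $\Pi$ be the orthogonal projection onto the span of the left singular vectors of $D$ with singular values above $g$. Since $\Pi\preceq DD^T/g^2$, its columns $\pi_i$ satisfy
$$
\|\pi_i\|^2=\Pi_{ii}\le g^{-2},\qquad\|\pi_i\|_1\le\sqrt m/g=g.
$$
Because $\|A-D\|_\infty\le\theta$, the matrix $D$ satisfies (4) with $2\theta$ in place of $\theta$. Thus, for any $X$ with rows $x_i^T$,
$$
\langle\Pi D,X\rangle=\sum_i\pi_i^TDx_i\le\frac1g\sum_i\|x_i\|+2g\theta\|X\|_1\le g\|X\|_*+2g\theta\|X\|_1,
$$
where we used $\sum_i\|x_i\|\le\sqrt m\|X\|\le g^2\|X\|_*$. We also have
$$
\langle(I-\Pi)D,X\rangle\le g\|X\|_*,\qquad\langle A-D,X\rangle\le\theta\|X\|_1 .
$$
The sum of the three estimates gives $\|A\|_\theta^*\le1+2g$.

(ii) Let $g=\theta^{-3/8}\ge1$ and $B=p_{2g\theta}(A)$. Then $0\le B\le D\le A$, so $B$ also satisfies (4). Wherever $B_{ij}>0$ we have $D_{ij}\ge g\theta$, and hence $B_{ij}\le D_{ij}^2/(g\theta)$. Each column of $B$ therefore has Euclidean norm at most one and $l_1$-norm at most $1/(g\theta)$.

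Put $G=B^TB$. Applying (4) to $B$, with $u$ equal to its $j$th column, gives $(Ge_j)^Tv\le\|v\|+\|v\|_1/g$. By Lemma 2, the symmetric matrix $F=p_{1/g}(G)$ has rows of norm at most one. Moreover,
$$
G_{jl}^2\le2F_{jl}^2+2g^{-2}.\tag{5}
$$

Let $T=U\Sigma V^T$ be the part of the singular value decomposition of $B$ with singular values above $g$. Set $P=U\Sigma U^T$ and $Q=V\Sigma V^T$. We have $0\preceq Q\preceq G/g$, $Q^2\preceq G$ and $G_{jj}\le1$. It follows that
$$
\|Q\|_\infty\le1/g,\qquad\sum_lQ_{jl}^2\le1.\tag{6}
$$
The Schur product theorem gives
$$
0\preceq Q^{\circ4}\preceq g^{-2}\,Q\circ Q\circ G\circ G.
$$
The matrix on the right is symmetric and nonnegative. By (5) and (6), its row sums are at most $4g^{-4}$. Hence $\|Q^{\circ4}\|_2\le4g^{-4}$. The same argument applied to $B^T$ gives $\|P^{\circ4}\|_2\le4g^{-4}$.

The block matrix $\begin{pmatrix}P&T\\T^T&Q\end{pmatrix}$ is positive semidefinite, and so is its fourth Hadamard power. Consequently,
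$$
\|T^{\circ4}\|_2\le\big(\|P^{\circ4}\|_2\|Q^{\circ4}\|_2\big)^{1/2}\le4g^{-4}.
$$
Let $T'$ keep the entries of $T$ whose absolute value exceeds $g\theta=g^{-5/3}$. Then $|T'|\le g^5T^{\circ4}$, so $\|T'\|_2\le4g$. Finally, write
$$
A=\big[(B-T)+T'\big]+\big[(A-B)+(T-T')\big].
$$
The first bracket has spectral norm at most $5g$. The entries of the second have absolute value at most $3g\theta$. By (2), $\|A\|_\theta^*\le5g$. $\square$

## 4 Worst-Case Examples

### 4.1 Hankel Bitmap Example

We look for a zero-one matrix that is close to a constant matrix in spectral norm, but whose support carries a signed matrix of low rank. Erasing the positions where that signed matrix is not positive will then increase the dual norm.

Let $q$ be an odd prime, and let $V_k$ be the $(k+1)$-dimensional space of binary forms of degree $k$ over $\mathbb F_q$. Let $H$ be the dual space of $V_4$, and put $N=|H|=q^5$. Each $h\in H$ defines a symmetric bilinear form $(p,p')\mapsto h(pp')$ on $V_2$. Its matrix in the basis $x^2,xy,y^2$ is a $3\times3$ Hankel matrix, whose rank we call the *rank of $h$*. We write $[p]$ for the class of a nonzero form $p$ up to scalars.

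For an even function $\varphi:H\to\mathbb R$, let $M_\varphi$ be the symmetric $N\times N$ matrix with entries $\varphi(h-h')$. Its eigenvectors are the characters of $H$, and its eigenvalues are
$$
\widehat\varphi(w)=\sum_{h\in H}\varphi(h)e^{2\pi i\,h(w)/q},\qquad w\in V_4.
$$
If $W\subset V_4$ is a subspace with annihilator $W^\perp\subset H$, then
$$
\widehat{\mathbf 1_{W^\perp}}=q^{5-\dim W}\,\mathbf 1_W.\tag{7}
$$

We use two even functions:
$$
\xi(h)=\frac{z(h)-q-1}{q},\qquad
\beta(h)=\begin{cases}1,&\operatorname{rank}h\le2,\\0,&\text{otherwise,}\end{cases}
$$
where $z(h)$ is the number of classes $[p]$, $p\in V_2$, on the conic $h(p^2)=0$. This conic also appears in the work of Ishitsuka et al. [6] on exponential sums over quartics with a repeated factor. So does the method, used in Lemma 4, of writing an indicator as a combination of counting functions.

**Lemma 3.** *The matrix $X_0=M_\xi$ vanishes wherever $M_\beta$ does. It satisfies $\|X_0\|_*=Nq$ and $\|X_0\|_1\le Nq^4$, and its positive entries sum to at least $Nq^4/2$.*

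**Proof.** A plane conic of rank three has $q+1$ points over $\mathbb F_q$. So does a conic of rank one, which is a line. A conic of rank two has $2q+1$ points or one point. Also $z(0)=q^2+q+1$. Hence $\xi(0)=q$, $\xi(h)=\pm1$ if $h$ has rank two, and $\xi(h)=0$ otherwise. This proves the first assertion.

The function $z$ is the sum over $[p]$ of the indicators of $(\mathbb F_qp^2)^\perp$. By (7),
$$
\widehat\xi(0)=q^3(q^2+q+1)-q^4(q+1)=q^3.
$$
A nonzero quartic $\lambda p^2$ determines $[p]$, by unique factorization. For $w\ne0$, (7) therefore gives $\widehat\xi(w)=q^3$ if $w$ has this form, and $\widehat\xi(w)=0$ otherwise. Thus $X_0$ has the eigenvalue $q^3$ with multiplicity
$$
1+(q-1)(q^2+q+1)=q^3,
$$
and its other eigenvalues are zero. In particular $\|X_0\|_*=q^6=Nq$.

Parseval's identity gives $\sum_h\xi(h)^2=q^4$. In view of the values of $\xi$, this yields $\sum_h|\xi(h)|=q^4-q^2+q\le q^4$. Since $\sum_h\xi(h)=q^3$, the positive values of $\xi$ sum to $(q^4+q^3-q^2+q)/2\ge q^4/2$. Each of the $N$ rows of $X_0$ lists the values of $\xi$, and the lemma follows. $\square$

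**Lemma 4.** *The zero-one matrix $B_0=M_\beta$ satisfies $\|B_0-E/q\|_2\le2q^2$.*

**Proof.** For $j=1,2$, let $k_j(h)$ be the number of classes $[p]$, $p\in V_j$, such that $h$ vanishes on $pV_{4-j}$. We claim that these functions take the following values.

| rank of $h$ | $3$ | $2$ | $1$ | $0$ |
|---|---|---|---|---|
| $k_2(h)$ | $0$ | $1$ | $q+1$ | $q^2+q+1$ |
| $k_1(h)$ | $0$ | $0$ | $1$ | $q+1$ |

The function $k_2$ counts projective points in the kernel of the Hankel matrix, which gives its row.

For $k_1$, the value at $h=0$ is clear. A nonzero $h$ vanishes on $pV_3$ exactly when it is a multiple of evaluation at the zero of the linear form $p$. Such an $h$ has rank one and determines $[p]$. Conversely, if $h$ has rank one, then $h(pp')=c\,\ell(p)\ell(p')$ for some $c\ne0$ and some nonzero functional $\ell$ on $V_2$. It follows that $\ell(x^2)\ell(y^2)=\ell(xy)^2$, so $\ell$ is a multiple of evaluation at a point of $\mathbb F_q^2$. The same then holds for $h$, because products of quadratics span $V_4$. This proves the claim.

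The table shows that $\beta=k_2-qk_1$. Since $\dim(pV_{4-j})=5-j$, (7) gives
$$
\widehat\beta(w)=q^2\big(d_2(w)-d_1(w)\big),
$$
where $d_j(w)$ is the number of divisors of $w$ of degree $j$, up to scalars. In particular $\widehat\beta(0)=q^4$.

Now let $w\ne0$ and $r=d_1(w)$. Then $d_2(w)=\binom r2+e$, where $e$ counts the quadratic divisors that are irreducible or the square of a linear form. These divisors are pairwise coprime, so $0\le e\le2$, and $e=0$ when $r=4$. For $r=0,1,2,3,4$, the values of $\binom r2-r$ are $0,-1,-1,0,2$. Hence $|\widehat\beta(w)|\le2q^2$.

Subtracting $E/q$ cancels the eigenvalue $q^4$ of the constant vector and leaves the other eigenvalues unchanged. $\square$

Repeating rows and columns adapts these matrices to any $m$, $n$ and $\theta$. The next proposition completes the proof of Theorem 1.

**Proposition 2.** *There are nonzero zero-one matrices $A\le B$ of size $m\times n$ such that $\|A\|_\theta^*\ge(\Phi/16)\|B\|_\theta^*$.*

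**Proof.** If $\Phi\le16$, take $A=B=E$. Otherwise Bertrand's postulate provides an odd prime $q$ with $\Phi/2<q\le\Phi$. Then
$$
\theta\le q^{-3},\qquad N=q^5\le m,\qquad q^2\le\theta\sqrt{mn}.
$$
We first find positive integers $a\le m/N$ and $b\le n/N$ such that
$$
\frac1{2q^3}\le\theta\sqrt{ab}\le\frac1{q^3}.\tag{8}
$$
The upper bound holds at $(a,b)=(1,1)$. The lower bound holds at $(\lfloor m/N\rfloor,\lfloor n/N\rfloor)$, where $\sqrt{ab}\ge\sqrt{mn}/(2N)$. Move from the first pair to the second by increasing one coordinate by one at each step. A step multiplies $\sqrt{ab}$ by at most $\sqrt2$, so the first pair that satisfies the lower bound satisfies (8).

Let $A_0$ be the indicator matrix of the positive entries of $X_0$. By Lemma 3, $A_0\le B_0$. Let $A$, $B$ and $X$ be the Kronecker products of $A_0$, $B_0$ and $X_0$ with $E_{a\times b}$, padded with zeros to size $m\times n$. This operation multiplies the nonzero singular values by $\sqrt{ab}$. It multiplies $l_1$-norms and inner products by $ab$. Lemma 3 and (8) give
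$$
\|A\|_\theta^*\ge\frac{\langle A,X\rangle}{\|X\|_\theta}\ge\frac{abNq^4/2}{\sqrt{ab}\,Nq+\theta abNq^4}\ge\frac{\sqrt{ab}\,q^3}{4}.\tag{9}
$$
On the other hand, the splitting $B_0=(B_0-E/q)+E/q$, together with Lemma 4, (2) and (8), gives
$$
\|B\|_\theta^*\le\max\Big\{2\sqrt{ab}\,q^2,\ \frac1{q\theta}\Big\}=2\sqrt{ab}\,q^2.\tag{10}
$$
The ratio is at least $q/8\ge\Phi/16$. $\square$

**Remark 3.** In this example, negative entries make up a fixed proportion of every optimal solution. Suppose $q>16$, and let $X^*$ solve (1) for $A$. By (8) and (9), $\|X^*\|_1\le1/(\theta\|A\|_\theta^*)\le8$. By (9) and (10),
$$
\langle B-A,X^*\rangle\le8/q-1<-1/2.
$$
Since $B-A$ is a zero-one matrix, the negative entries of $X^*$ carry at least $1/16$ of its $l_1$-norm.

**Remark 4.** Proposition 2 concerns worst-case erasures, and we do not claim that the procedure of [2] would choose these particular ones. For any erasure, however, Lemma 1 supplies a test. If the optimal value of (1) decreases, then the new problem has no nonnegative optimal solution, and hence none of rank one. The rank-one stopping criterion of [2] cannot succeed on that problem.

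### 4.2 Signed Data Example

We finish by showing that the exponent in Theorem 2(i) cannot be lowered. The example is a random Gram matrix that serves as its own feasible solution, a device used for sparse principal components by Krauthgamer et al. [7].

We need the following bound [10, Theorem 4.4.5]. There is an absolute constant $C$ such that, for every $\tau>0$, an $a\times b$ matrix of independent uniform signs has spectral norm at most $C(\sqrt a+\sqrt b+\tau)$ with probability at least $1-2e^{-\tau^2}$.

**Proposition 3.** *There is an absolute constant $c>0$ such that, for all $2\le m\le n$, some nonzero $A\in\mathbb R^{m\times n}$ and some $\theta>0$ satisfy*
$$
f_1(A)\ge c\,\frac{m^{1/4}}{\sqrt{\log m}}\,f(A).
$$

**Proof.** Since $f_1\ge f$, we may assume that $m$ is large. Zero columns change neither value, so we may also assume $n=m$. Put
$$
s=\lceil\sqrt m\rceil,\qquad d=\lceil s\log m\rceil,\qquad\theta=\sqrt d/m,
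$$
so that $s\le d\le m$.

Apply the bound above to a random $m\times d$ sign matrix with $\tau=\sqrt m$. Apply it also, with $\tau=2\sqrt d$, to each of the at most $m^s\le e^d$ submatrices formed by $s$ rows. A union bound gives a sign matrix $U$ with $\|U\|_2\le K\sqrt m$ in which any $s$ rows have spectral norm at most $K\sqrt d$, where $K=4C$.

Let $u$ be a unit vector. Sort its entries by decreasing absolute value and split them into consecutive blocks of size $s$, the last possibly shorter. The Euclidean norm of each block after the first is at most $s^{-1/2}$ times the $l_1$-norm of the preceding block. Thus $\|U^Tu\|\le K\sqrt d\,(1+\|u\|_1/\sqrt s)$. Combining this with $\|U^Tu\|\le K\sqrt m$, we get
$$
\|U^Tu\|\le K\Big(\sqrt d+\min\big\{\sqrt m,\ \sqrt{d/s}\,\|u\|_1\big\}\Big).
$$
Set $A=UU^T$. For unit vectors $u$ and $v$, using $d/s\le\theta\sqrt{dm}$,
$$
u^TAv\le K^2\Big(d+2\sqrt{dm}+\frac ds\|u\|_1\|v\|_1\Big)\le3K^2\sqrt{dm}\,\|uv^T\|_\theta .
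$$
Hence $f_1(A)\ge1/(3K^2\sqrt{dm})$.

The matrix $A$ is positive semidefinite, with trace $md$ and rank at most $d$. Therefore $md=\|A\|_*\le\sqrt d\,\|A\|$. Also $\theta\|A\|_1\le\theta m\|A\|=\sqrt d\,\|A\|$. The feasible solution $A/\|A\|^2$ now gives
$$
f(A)\le\frac{2\sqrt d}{\|A\|}\le\frac2m .
$$
Thus $f_1(A)/f(A)\ge\sqrt{m/d}/(6K^2)$, and the claim follows from $d=O(\sqrt m\log m)$. $\square$
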